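# A Short Convergence Proof for Distributed Nash Equilibrium Seeking in Monotone Generalized Games by an Averaging Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Hu showed that a distributed regularized penalty algorithm converges to the least-norm variational equilibrium of a monotone game with compact local constraints and shared affine constraints. We give a short proof that uses no auxiliary regularized problem and no path of regularized solutions. It applies one Lyapunov inequality twice. The first application shows that a running average approaches the equilibrium set, and the second shows that the actions converge. The full-decision and partial-decision algorithms are both covered, under weaker conditions on the parameters than the original ones.

## I. Introduction

In distributed Nash equilibrium seeking, players must reach an equilibrium while communicating only with their neighbors. If the game is merely monotone, gradient play may circle the equilibrium set forever. Sun and Hu [1] combined a vanishing regularization weight $\delta(t)$, a growing penalty weight $\varepsilon(t)$ for the shared constraints, and consensus based estimation in the spirit of [2]. Their main result, Theorem 2 of [1], is convergence to the least-norm variational equilibrium. Theorem 1 of [1] is its full-information version.

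There are two usual approaches to results of this kind. The first tracks the solution $x_t^*$ of the regularized problem at time $t$. This is the approach of [1], which identifies the limit of $x_t^*$ through an equilibrium problem and an error bound, differentiates $x_t^*$ almost everywhere, and then estimates the tracking error. Centralized penalty dynamics in Hilbert spaces were studied in [3], [4], with a two-parameter path in [4]. The recent discrete-time analysis in [5] reduces this to a one-parameter path, under an interiority assumption on the least-norm solution.

The second approach measures the distance to the least-norm solution directly, as in [6] and in the recent works [7], [8]. It needs a preliminary proof that the accumulation points of the trajectory are solutions. This comes from a velocity estimate in [7] and from the decay of an objective function in [8]. In the present problem there is no common objective function, and the hypotheses do not control the derivative of the step size, which would enter a velocity estimate.

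We follow the second approach and remove the need for that preliminary information about the trajectory. The contribution has two parts.

(a) *A simpler proof.* The obstructing term in the distance estimate is affine. It is therefore enough to locate the accumulation points of a running average, and the same distance estimate does this. No regularized solution is introduced, and no decay of the velocity has to be established. Apart from elementary inequalities, we use only the solvability of a variational inequality on a compact convex set and the existence of a Lagrange multiplier.

(b) *Weaker conditions.* The condition $\delta^2\varepsilon\to\infty$ of [1] is relaxed to $\delta\varepsilon\to\infty$. Nothing is required of $\dot\varepsilon$, and nothing is required of $\dot\delta$ if $\delta$ is nonincreasing. The consensus gain may be constant, and the parameters depend neither on the objective functions nor on the initial values.

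Sections II and III give the notation and the problem. Section IV contains the proof and derives the theorems of [1]. Section V gives two examples, and Section VI concludes.

## II. Notations and Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal V=\{1,\dots,N\}$, $[v_i]_{i\in\mathcal V}$ for a stacked column vector, and $\mathbf 1$ for a vector of ones. Vector inequalities are componentwise. Time arguments are usually suppressed, and limits are taken as $t\to\infty$ unless stated otherwise.

### B. Preliminaries

Let $\mathcal G$ be an undirected graph on $\mathcal V$ with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$. Let $L^{(j)}$ be $L$ with row and column $j$ deleted. If $\mathcal G$ is connected, $v^TLv$ vanishes only for constant vectors $v$, so each $L^{(j)}$ is positive definite. We denote by $\lambda_{\min}>0$ the smallest eigenvalue of these matrices.

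The projection $\mathcal P_C$ onto a nonempty closed convex set $C$ satisfies

$$
(\mathcal P_C[v]-z)^T(\mathcal P_C[v]-v)\le0,\qquad z\in C. \tag{1}
$$

Let $\rho>0$ and $p$ be continuous on $[0,\infty)$, and put $E(t)=\exp\int_0^t\rho(s)\,ds$. The solution of $\dot v=\rho(p-v)$ is

$$
v(t)=\frac1{E(t)}\Big(v(0)+\int_0^t\dot E(s)p(s)\,ds\Big), \tag{2}
$$

which is a weighted average of $v(0)$ and the past values of $p$. For a continuously differentiable function $W$, define

$$
\mathcal DW=W+\dot W/\rho .
$$

We need the following standard comparison principle.

**Lemma 1.** *If $\int_0^\infty\rho\,dt=\infty$ and $\limsup\mathcal DW\le0$, then $\limsup W\le0$.*

*Proof:* Let $\eta>0$. The derivative of $E(W-\eta)$ is $\rho E(\mathcal DW-\eta)$, which is eventually negative. Hence $E(W-\eta)$ is bounded above. Since $E\to\infty$, we get $\limsup W\le\eta$. $\square$

## III. Problem Formulation

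Player $i\in\mathcal V$ chooses $x_i\in\mathbb R$ in order to solve

$$
\min_{x_i\in\Omega_i}f_i(x)\quad\text{subject to}\quad g(x)=Ax-b\le0, \tag{3}
$$

where $x=[x_i]_{i\in\mathcal V}$, $A\in\mathbb R^{n\times N}$ and $b\in\mathbb R^n$. As in [1], the actions are scalar only to lighten the notation. Put

$$
F(x)=[\nabla_{x_i}f_i(x)]_{i\in\mathcal V},\qquad \Omega=\Omega_1\times\dots\times\Omega_N,\qquad Q=\{x\in\Omega: g(x)\le0\}.
$$

The assumptions are those of [1].

**Assumption 1.** Each $f_i$ is of class $C^2$ on $\mathbb R^N$ and is convex in $x_i$.

**Assumption 2.** $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in\mathbb R^N$.

**Assumption 3.** Each $\Omega_i$ is compact and convex, and $g<0$ at some point of $\Omega$ (Slater's condition).

**Assumption 4.** The players communicate over a connected undirected graph $\mathcal G$.

## IV. Convergence of the Algorithms for Monotone Games

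We first describe the equilibria by affine functions. We then prove convergence whenever the players' estimates satisfy one differential inequality, and check that inequality for each of the two algorithms.

### A. Variational Inequality

The set of variational equilibria of (3) is

$$
\mathcal S=\{x\in Q: F(x)^T(y-x)\ge0\ \text{ for all } y\in Q\}.
$$

It is nonempty, because a variational inequality with a continuous map on a nonempty compact convex set has a solution [9, Corollary 2.2.5]. For $z\in Q$ and $\mu\in\mathbb R^n$ with $\mu\ge0$, define the affine function

$$
G_{z,\mu}(y)=F(z)^T(y-z)+\mu^Tg(y).
$$

The next lemma restates Minty's lemma and the multiplier rule.

**Lemma 2.** *Under Assumptions 1–3, the following hold.*

*(a) A point $\bar x\in\Omega$ belongs to $\mathcal S$ if and only if $G_{z,\mu}(\bar x)\le0$ for all $z\in Q$ and $\mu\ge0$.*

*(b) $\mathcal S$ has a unique least-norm element $x^*$, and $x^{*T}(\bar x-x^*)\ge0$ for all $\bar x\in\mathcal S$.*

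*(c) There is $\mu^*\ge0$ such that $G_{x^*,\mu^*}\ge0$ on $\Omega$.*

*Proof:* (a) Necessity follows from monotonicity and $g(\bar x)\le0$. Conversely, since $\mu\ge0$ is arbitrary, the inequalities force $g(\bar x)\le0$, so $\bar x\in Q$. Given $y\in Q$, take $\mu=0$ and $z=\bar x+s(y-\bar x)$ with $0<s\le1$. This gives $F(z)^T(y-\bar x)\ge0$, and we let $s\to0$.

(b) By (a), $\mathcal S$ is closed and convex. Apply (1) to $x^*=\mathcal P_{\mathcal S}[0]$.

(c) For a convex program with finite value and a Slater point, there is a multiplier $\mu^*\ge0$ for which the infimum of the Lagrangian equals that value [10, Corollary 28.2.1]. Apply this to the minimization of $F(x^*)^T(y-x^*)$ over $y\in\Omega$ subject to $g(y)\le0$, whose value is $0$. $\square$

### B. Regularized Penalty Method and Averaging

The penalty $P(x)=\sum_{k=1}^n\max\{g_k(x),0\}^2$ is convex, vanishes on $Q$, and has a globally Lipschitz gradient. As in [1], let $b_2>0$ be a common Lipschitz constant of the functions $\nabla_{x_i}P$, and put

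$$
\Phi(x)=F(x)+\varepsilon\nabla P(x)+\delta x .
$$

Player $i$ holds an estimate $y_i(t)\in\mathbb R^N$ of $x(t)$. The actions evolve by

$$
\begin{aligned}
&\dot x=\varsigma\,(p-x),\qquad p=\mathcal P_\Omega[x-\gamma\widehat\Phi],\\
&\widehat\Phi=[\nabla_{x_i}f_i(y_i)+\varepsilon\nabla_{x_i}P(y_i)+\delta x_i]_{i\in\mathcal V}.
\end{aligned} \tag{4}
$$

The parameters $\varsigma,\gamma,\delta,\varepsilon$ are positive smooth functions on $[0,\infty)$. We impose the conditions

$$
\delta\to0,\qquad \delta\varepsilon\to\infty, \tag{5a}
$$

$$
Nb_2^2\,\gamma\varepsilon^2\le2\delta, \tag{5b}
$$

$$
\int_0^\infty\varsigma\gamma\delta\,dt=\infty,\qquad \limsup\frac{\dot\delta}{\varsigma\gamma\delta}\le0. \tag{5c}
$$

Note that (5a) implies $\varepsilon\to\infty$. From now on, $\mathcal D$ is formed with $\rho=\varsigma\gamma\delta/4$. Define

$$
d=p-x,\qquad e=[y_i-x]_{i\in\mathcal V},\qquad V_z=\tfrac12\|x-z\|^2+\tfrac12\|e\|^2 .
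$$

In this subsection, $x$ solves (4) on $[0,\infty)$, and the $y_i$ are any continuously differentiable functions such that

$$
e^T\dot e\le\varsigma\big(\tfrac1{16}\|d\|^2-15\|e\|^2\big)\quad\text{for all large }t. \tag{6}
$$

**Lemma 3.** *Suppose that Assumptions 1–3, (5) and (6) hold. Then $x$ and $e$ are bounded. Moreover, for all large $t$, all $z\in Q$ and all $\mu\ge0$,*

$$
\frac\delta4\,\mathcal DV_z+G_{z,\mu}(p)+\delta z^T(p-z)\le\frac{\|\mu\|^2}{4\varepsilon}. \tag{7}
$$

*Proof:* Since $p\in\Omega$, formula (2) with $\varsigma$ in place of $\rho$ shows that $x$ is bounded, and hence so is $d$. By (6), at large times $\|e\|$ decreases whenever it exceeds $\sup\|d\|$. Thus $e$ is bounded too.

Put $r=\|d\|+\|e\|$. By (1),

$$
(x-z)^Td=(p-z)^Td-\|d\|^2\le-\gamma(p-z)^T\widehat\Phi-\|d\|^2 .
$$

The Cauchy–Schwarz inequality gives $\frac{15}{16}\|d\|^2+15\|e\|^2\ge\frac{15}{17}r^2\ge\frac78r^2$. Together with (6), this yields

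$$
\dot V_z/\varsigma\le-\gamma(p-z)^T\widehat\Phi-\tfrac78r^2. \tag{8}
$$

Next we replace $\widehat\Phi$ by $\Phi(p)$. Let $\ell$ be a common Lipschitz constant of the functions $\nabla_{x_i}f_i$ on a ball containing $\Omega$ and all $y_i(t)$. Since $\|y_i-p\|\le r$ and $|x_i-p_i|\le r$,

$$
\|\widehat\Phi-\Phi(p)\|\le Kr,\qquad K=\sqrt N(\ell+b_2\varepsilon+\delta).
$$

We have $K^2/(Nb_2^2\varepsilon^2)\to1$ and $\delta/\varepsilon\to0$. So (5b) gives $\gamma K^2\le\frac94\delta$ and $\gamma\delta\le\frac12$ for all large $t$. For such $t$,

$$
\gamma\,|(p-z)^T(\widehat\Phi-\Phi(p))|\le\tfrac32\sqrt{\gamma\delta}\;r\|p-z\|\le\tfrac34r^2+\tfrac34\gamma\delta\|p-z\|^2. \tag{9}
$$

Since $F$ is monotone, $P$ is convex and $P(z)=0$,

$$
(p-z)^T\Phi(p)\ge\delta\|p-z\|^2+H,\qquad H=(F(z)+\delta z)^T(p-z)+\varepsilon P(p). \tag{10}
$$

Combining (8)–(10), we obtain

$$
\dot V_z/\varsigma+\gamma H\le-\tfrac14\gamma\delta\|p-z\|^2-\tfrac18r^2\le-\tfrac14\gamma\delta V_z .
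$$

The last step uses $\gamma\delta\le\frac12$ and $V_z\le\frac12(\|p-z\|+r)^2\le\|p-z\|^2+r^2$. Dividing by $\gamma$ gives $\frac\delta4\mathcal DV_z+H\le0$. Finally, Young's inequality in each component gives $\mu^Tg(p)\le\varepsilon P(p)+\|\mu\|^2/(4\varepsilon)$, and (7) follows. $\square$

**Lemma 4.** *Under the hypotheses of Lemma 3, $x\to x^*$ and $e\to0$.*

*Proof:* Define the running average $\bar p$ by

$$
\dot{\bar p}=\rho\,(p-\bar p),\qquad \bar p(0)=p(0).
$$

By (2), $\bar p$ stays in the compact set $\Omega$. For every affine function $G$,

$$
\mathcal D\big(G(\bar p)\big)=G(p). \tag{11}
$$

*Step 1: the accumulation points of $\bar p$ lie in $\mathcal S$.* Fix $z\in Q$ and $\mu\ge0$, and let $W_1=\frac\delta4V_z+G_{z,\mu}(\bar p)$. By (7), (11) and the product rule,

$$
\mathcal DW_1\le\frac{\dot\delta}{\varsigma\gamma\delta}V_z-\delta z^T(p-z)+\frac{\|\mu\|^2}{4\varepsilon}.
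$$

Since $V_z$ is nonnegative and bounded, the upper limit of the right side is at most $0$ by (5). Lemma 1 gives $\limsup G_{z,\mu}(\bar p)\le\limsup W_1\le0$. The claim now follows from Lemma 2(a).

*Step 2: $V_{x^*}\to0$.* Let $W_2=\frac14V_{x^*}+x^{*T}(\bar p-x^*)$. Take $(z,\mu)=(x^*,\mu^*)$ in (7), drop the nonnegative term $G_{x^*,\mu^*}(p)$, and divide by $\delta$. By (11),

$$
\mathcal DW_2\le\frac{\|\mu^*\|^2}{4\delta\varepsilon}\to0,
$$

so $\limsup W_2\le0$ by Lemma 1. Step 1 and Lemma 2(b) give $\liminf x^{*T}(\bar p-x^*)\ge0$. Hence $V_{x^*}\to0$. $\square$

**Remark 1.** Both steps have classical antecedents. Step 1 adapts the ergodic argument of Baillon and Brézis [11], which was used for penalty dynamics in [12], [13]. The term $\|\mu\|^2/(4\varepsilon)$ plays the role of the conjugate-function term in the condition of Attouch and Czarnecki [12]. The use of Lemma 2(b) in Step 2 is standard for Halpern's iteration [14] and for Tikhonov dynamics [6]–[8]. Shioji and Takahashi [15] average the corresponding linear term by a Banach limit, and then use asymptotic regularity to return to the iterates. Here the averaging rate equals the dissipation rate $\rho$, so (11) joins the two steps without a further estimate. The average $\bar p$ is not part of the algorithm.

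### C. Full-Decision Information Algorithm

When every player observes $x$, the algorithm of [1] is

$$
\dot x=\varsigma\big(\mathcal P_\Omega[x-\gamma\Phi(x)]-x\big). \tag{12}
$$

The right side is locally Lipschitz in the state. It grows at most linearly because $\Omega$ is bounded. Hence every initial value determines a unique solution on $[0,\infty)$.

**Theorem 1.** *Under Assumptions 1–3 and (5), every solution of (12) converges to the least-norm variational equilibrium $x^*$.*

*Proof:* System (12) is (4) with $y_i=x$. Thus $e=0$, (6) holds, and Lemma 4 applies. $\square$

### D. Partial-Decision Information Algorithm

The distributed algorithm of [1] consists of (4) with $y_i=[y_{ij}]_{j\in\mathcal V}$, $y_{ii}=x_i$, and

$$
\dot y_{ij}=-w\sum_{k=1}^Na_{ik}(y_{ij}-y_{kj}),\qquad j\ne i, \tag{13}
$$

where $w(t)$ is positive and smooth. Solutions exist on $[0,\infty)$ for the same reason as above.

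**Theorem 2.** *Suppose that Assumptions 1–4 and (5) hold, and that*

$$
\lambda_{\min}w\ge(4N+15)\varsigma\quad\text{for all large }t. \tag{14}
$$

*Then, for every solution of (4) and (13), the action vector $x$ and all estimates $y_i$ converge to the least-norm variational equilibrium $x^*$.*

*Proof:* Let $\hat Y_j=[y_{ij}-x_j]_{i\ne j}$. Then $\|e\|^2=\sum_j\|\hat Y_j\|^2$, and (13) gives

$$
\dot{\hat Y}_j=-wL^{(j)}\hat Y_j-\varsigma d_j\mathbf 1 .
$$

Consequently,

$$
e^T\dot e\le-\lambda_{\min}w\|e\|^2+\varsigma\sqrt N\,\|d\|\|e\|
\le\tfrac{\varsigma}{16}\|d\|^2-(\lambda_{\min}w-4N\varsigma)\|e\|^2 .
$$

So (14) implies (6), and Lemma 4 applies. $\square$

### E. The Conditions of Sun and Hu

It remains to check that every choice of parameters allowed in [1] is covered. Let

$$
u_1=2\gamma\delta-\gamma^2(c+Nb_2^2\varepsilon^2+\delta^2),\qquad u_2=(\gamma^2+1)(b_3^2+b_2^2\varepsilon^2).
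$$

Here $c=Nb_1^2$ in Theorem 1 of [1], where $u_1$ is called $r_1$, and $c=Nb_1'^2+1$ in Theorem 2 of [1]. The numbers $b_1,b_1',b_3$ are local Lipschitz constants whose values will not matter. The hypotheses of both theorems include

$$
0<u_1<1,\quad \int_0^\infty u_1\varsigma\,dt=\infty,\quad \frac{|\dot\delta|+|\dot\varepsilon|}{\delta u_1\varsigma}\to0,\quad \delta\to0,\quad\delta^2\varepsilon\to\infty. \tag{15}
$$

Theorem 2 of [1] also assumes

$$
\frac{\lambda_{\min}w}{\varsigma}\ge\frac{u_1}4+\frac{u_2}2+\frac{(2-u_1)(N-1)^2}{u_1}+\frac{u_1u_2}{4(2-u_1)}. \tag{16}
$$

**Proposition 1.** *Condition (15) implies (5), and (15)–(16) imply (14). Hence Theorems 1 and 2 of [1], and their globally Lipschitz variants (Propositions 1 and 2 of [1]), follow from Theorems 1 and 2 above.*

*Proof:* The last two limits in (15) give (5a), and $u_1>0$ gives (5b). Since $u_1\le2\gamma\delta$, the integral in (5c) diverges, and

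$$
\frac{|\dot\delta|}{\varsigma\gamma\delta}\le2\delta\cdot\frac{|\dot\delta|}{\delta u_1\varsigma}\to0 .
$$

All terms on the right of (16) are nonnegative, so $\lambda_{\min}w/\varsigma\ge u_2/2\ge b_2^2\varepsilon^2/2\to\infty$. $\square$

**Remark 2.** The theorems of [1] have two further hypotheses on an exponentially weighted integral of $(|\dot\delta|+|\dot\varepsilon|)/\delta$. Neither is needed here. The local Lipschitz constants drop out because boundedness is proved first, after which $b_2\varepsilon$ eventually dominates $\ell$.

## V. Examples

### A. Constant Gains

Let $0<\alpha<\beta$ and $\alpha+\beta\le\frac12$. The parameters

$$
\varsigma=1,\quad w=\frac{4N+15}{\lambda_{\min}},\quad\delta=(1+t)^{-\alpha},\quad\varepsilon=(1+t)^\beta,\quad\gamma=\frac{\delta}{Nb_2^2\varepsilon^2}
$$

satisfy (5) and (14). They are not covered by (15)–(16), which force $w/\varsigma\to\infty$.

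### B. The Role of the Condition $\delta\varepsilon\to\infty$

A constant product $\delta\varepsilon$ is not sufficient, however large it is. Take $f_1=x_1(x_2-1)$, $f_2=-x_1x_2$, $\Omega=[-1,1]^2$ and $g(x)=x_1$. Assumptions 1–3 hold and $x^*=0$. Given $\kappa>0$, let

$$
\delta=\frac1{1+t},\qquad\varepsilon=\frac\kappa\delta,\qquad\gamma=\frac\delta{2b_2^2\varepsilon^2},\qquad\varsigma=\frac1\gamma .
$$

All conditions in (5) hold except $\delta\varepsilon\to\infty$.

Suppose that a solution of (12) tends to $0$. Since $\gamma\varepsilon\to0$, the projection is eventually inactive, so

$$
\dot x_1=1-x_2-\delta x_1-2\varepsilon\max\{x_1,0\},\qquad\dot x_2=x_1-\delta x_2 .
$$

At large times, $\dot x_1\ge\frac12$ whenever $x_1\le0$. Hence $x_1\ge0$ eventually. Then $v=x_2+\delta x_1/(2\kappa)$ satisfies $\dot v=\delta\big(\frac1{2\kappa}+o(1)\big)$. Thus $v\to\infty$, which contradicts $x\to0$.

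## VI. Conclusions

The convergence theorems of Sun and Hu for constrained monotone games follow from inequality (7). Applied at arbitrary feasible points, it locates a running average. Applied at the least-norm equilibrium, it gives convergence of the actions and the estimates. The argument covers all parameters admitted by those theorems and also allows constant gains. We have not treated the supplementary results of [1] on convergence rates and on unconstrained games.
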